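\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Panel data segmentation under arbitrary serial dependence:\\ the Cram\'er--Rao deficit as exact information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider common changes in the means of $d$ independent panels of length $n$. The Gaussian noise has an unknown and unrestricted covariance in time, the jumps differ between panels, and the number of change points is unknown. Second moments then say nothing about the change points. We show that the available information is measured by the matrix $N=\E XX^\top-\cI^{-1}$, where $X$ is the vector of increments of a panel and $\cI$ is its Fisher information matrix. A change point $u$ is identifiable if and only if $N_{uu}>0$. For fixed $n$ this yields perfect estimation for all bounded jumps and all covariances.

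Our main result concerns a bounded number of weak changes. With $\iota$ the minimum of $N_{uu}/\E X_u^2$ over the change points, the optimal error probability of exact segmentation is $\exp\{-(1+o(1))d\iota/8\}$. It is attained by an explicit estimate that knows neither the covariance nor the law of the jumps. This requires $d$ to exceed $n+1/\iota$ by a logarithmic factor, and a condition which, under weak dependence, holds for segments longer than a power of $\log d$. As an application, we show that the number of panels needed is a power of the noise to change ratio whose worst-case exponent jumps when the fraction of affected panels crosses $1/3,\ 7/15,\ 19/35,\dots$

\paragraph{Keywords:} Panel data, Multiple change points, Serial dependence, Perfect estimation, Error exponent, Fisher information, Stein's identity
\end{abstract}

\section{Introduction}

This paper is about locating \emph{common changes} in the means of many short time series when their serial dependence is unknown. We observe $d$ panels of length $n$. The horizon $n$ is fixed, or at least small compared with $d$, and the changes may be too weak to be seen in any one panel.

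For fixed $n$ and serially independent noise, Bai (2010) and Bleakley and Vert (2011) showed that a single change point is recovered as $d\to\infty$, however large the noise is. Torgovitski (2015) called this property \emph{perfect estimation} and discovered that it is fragile. Under serial dependence, the weighted CUSUM and total variation estimates can have it for only one weighting scheme, and that scheme depends on the covariance of the noise. He estimated the scheme consistently when all panels have the same mean, either throughout or, for stationary noise, in a training period. For heterogeneous means he gave an informal proposal that needs stationarity and a long training period. The estimate of Pe\v stov\'a and Pe\v sta (2015) needs no such weights, but requires the change to be large relative to the noise.

For $n\to\infty$, weakly dependent panels are treated by Horv\'ath et al.\ (2015) and Bhattacharjee et al.\ (2019), again under lower bounds on the size of the change. In the testing problem, Liu et al.\ (2021) found that unknown temporal dependence adds a term proportional to the dimension to the minimax rate. Sharp error exponents for dating a sparse common change were recently obtained by Reale et al.\ (2026) for independent Gaussian noise. We are not aware of an identification criterion or an optimal error bound for weak heterogeneous changes under an unrestricted covariance.

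The difficulty is that the second moment matrix of the data is the sum of a noise part and a jump part. If the first is arbitrary, any value of the sum is compatible with any set of change points. We show, for Gaussian noise, that what remains is exactly the \emph{deficit in the Cram\'er--Rao inequality} for the increments of a panel. This matrix decides which change points are identifiable (Theorem~\ref{thm:id}). It bounds the error of every procedure at every sample size (Theorem~\ref{thm:low}). An estimate which weights the panels, instead of the time points, matches that bound (Theorem~\ref{thm:up}). Together these give our main results, the optimal error exponents with their exact constants for an unknown number of change points and for a single one (Theorems~\ref{thm:multi} and \ref{thm:single}). The exponents hold for each covariance and each law of the jumps separately, and not only in a worst case.

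Several ideas come from elsewhere. Identification through non-normality goes back to Reiers\o l (1950). Non-Gaussian subspaces were studied by Blanchard et al.\ (2006) and Theis and Kawanabe (2006), and Hui and Lindsay (2010) described them by the Fisher information matrix. Theorem~\ref{thm:id} adapts these results to change points. The score in our lower bound is of the type that governs efficiency in independent component analysis (Amari and Cardoso, 1997; Chen and Bickel, 2006). Bontemps and Meddahi (2005) used Stein's identity for moment tests of normality, and functions with zero mean derivative are a tool in message passing (Ma and Ping, 2017). The new part is the matching pair of finite-sample bounds, which allow the covariance to have growing dimension and the non-Gaussianity to vanish at a polynomial rate.

\subsection{Basic setup}

We observe $Y_{i,k}=m_{i,k}+\varepsilon_{i,k}$ for $i=1,\dots,n$ and $k=1,\dots,d$. The initial levels $m_{1,k}$ are unrestricted, so we work with the increments $Y_{i+1,k}-Y_{i,k}$. All estimates are functions of these, as are the CUSUM and total variation estimates. The increments of a generic panel form a vector
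\[
X=\Delta+\eta\in\R^{n-1},
\]
where $\Delta$ collects the jumps of the mean and $\eta$ the increments of the noise.

\begin{assumption}
The increment vectors of the $d$ panels are i.i.d. The noise of a panel is $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, so that $\eta\sim\mathcal N(0,\Omega)$ with an arbitrary positive definite $\Omega$. The vector $\Delta$ is independent of $\eta$ and has an arbitrary law $\nu$ with finite second moments.
\end{assumption}

We call $\theta=(\nu,\Omega)$ a \emph{model}. Both components are unknown. The set of change points is
\[
S=S(\theta)=\{u:\Pp(\Delta_u\ne0)>0\}.
\]
A change need not affect every panel, and jumps at different time points may be dependent. The noise may have long memory, unit roots or time-varying variances. Common factors with centered Gaussian loadings are covered by conditioning on the factors.

\subsection{Notation}

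We write $\|\cdot\|$ for the Euclidean and the operator norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, $\preceq$ for the order of symmetric matrices and $e_u$ for the unit vectors. Sets in subscripts select coordinates. Throughout, $\ell=\log d$, and
\[
\Theta_d=\{\theta:\ \Delta^\top\Omega^{-1}\Delta\le\ell^2\text{ almost surely}\}.
\]
In these models the signal to noise ratio of a single panel is at most logarithmic. It may be arbitrarily small.

Section~\ref{sec:seg} contains the main results and Section~\ref{sec:ex} evaluates them in examples. Section~\ref{sec:con} discusses their scope. The proofs are collected in Section~\ref{sec:proofs}.

\section{Segmentation under unknown covariance}\label{sec:seg}

\subsection{The Cram\'er--Rao deficit and perfect estimation}

The vector $X$ has a smooth positive density $p$. Let $s=-\nabla\log p$ and put
\[
C=\E XX^\top,\qquad \cI=\E\, s(X)s(X)^\top,\qquad F=X-\cI^{-1}s(X).
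\]
The \emph{Cram\'er--Rao deficit} is the matrix
\begin{equation}\label{eq:N}
N=C-\cI^{-1}=\E FF^\top .
\end{equation}
It depends only on the law of the data, and $0\preceq N\preceq\E\Delta\Delta^\top$. Let $S^*=\{u:N_{uu}>0\}$.

\begin{theorem}\label{thm:id}
\leavevmode
\begin{enumerate}
\item We have $S^*\subseteq S$, and some model with the same law of $X$ has change set exactly $S^*$.
\item If $u\in S\setminus S^*$, then $\Delta_u$ is centered Gaussian. For $|S|=1$ the converse holds. In particular, $S^*=S$ if the jumps are bounded or if $\Pp(\Delta_u=0)>0$ for all $u$.
\item For fixed $n$ there is one estimate that equals $S^*$ with probability tending to one, as $d\to\infty$, in every model with $\E\|\Delta\|^4<\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:det}
The estimate in part 3 is also consistent for deterministic means. It suffices that the jumps are uniformly bounded and that, at each change point, their mean square across panels stays away from zero. Under Gaussian noise, perfect estimation therefore needs no stationarity, no training period, no homogeneity of the means and no knowledge of the number of changes.
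\end{remark}

\begin{remark}
Some restriction on the shape of the noise is unavoidable. If its law were an arbitrary centered one, $\Delta-\E\Delta$ could be moved into the noise, and only changes with $\E\Delta_u\neq0$ would remain.
\end{remark}

\subsection{A lower bound for all procedures}

Let $R$ be the residual of the population least squares regression of $X_S$ on the change-free increments $X_{S^c}$, without intercept. For a contrast $b\in\R^{n-1}\setminus\{0\}$ define
\[
\iota(b)=\frac{b^\top Nb}{b^\top Cb},\qquad \kappa(b)=\frac{\E\ip{b_S}{R}^2}{b^\top Cb},
\]
and write $\iota_u=\iota(e_u)$ and $\kappa_u=\kappa(e_u)$. Then $0\le\iota(b)\le\kappa(b)\le1$. We shall see that $\iota(b)$ is the information in one panel against the hypothesis $\ip b\Delta=0$. The number $\kappa(b)$ is the share of $\ip bX$ that the change-free increments do not predict. It is typically small when the segments are long (Example~\ref{ex:kappa}).

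\begin{theorem}\label{thm:low}
Let $\theta$ be a model with $\iota(b)\le1/2$, and put
\[
h=\frac{(1+2\kappa(b))\,\iota(b)}{8(1-\iota(b))}.
\]
There is a model $\theta'$, whose jump vector satisfies $\ip b{\Delta'}=0$ almost surely, such that for every $d$ and every event $\mathcal E$
\begin{equation}\label{eq:low}
\Pp_\theta(\mathcal E)+\Pp_{\theta'}(\mathcal E^c)\ \ge\ (1-h)^d\exp(-2\sqrt{dh}).
\end{equation}
Moreover, $S(\theta')\subseteq S\cup\{j:(Cb)_j\ne0\}$, and $\theta\in\Theta_d$ implies $\theta'\in\Theta_d$. If $\kappa(b)<1$, then $\Delta'$ is an invertible linear image of $\Delta$.
\end{theorem}

\subsection{A weighting scheme for the panels}\label{sec:est}

If $\ip b\Delta=0$, Stein's identity gives $\E[\ip bXf(X)]=\ip{\Omega b}{\E\nabla f(X)}$. A panel weight $f(X)$ whose gradient has mean zero thus removes the unknown covariance. In $L^2$, this condition says that $f(X)$ is orthogonal to $s(X)$. The projection of $\ip bX$ onto such weights is $\ip bF$, and the squared cosine between the two is $\iota(b)$. Our estimate searches for this weight.

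Fix an integer $P_0\ge1$ and an error level $e^{-x}$. Let $\hat C$ be the average of $XX^\top$ over the first $d_1=\lfloor d/\ell\rfloor$ panels, the \emph{pilot panels}. For a set $T$ of time points with $1\le|T|\le P_0$, let $\hat R_T$ be the residual of $X_T$ on $X_{T^c}$, with regression coefficients computed from $\hat C$. Put
\[
\hat Z_T=\big((\hat C^{-1})_{TT}\big)^{1/2}\hat R_T,\qquad U=\frac{\ip bX}{(b^\top\hat Cb)^{1/2}}.
\]
Evaluate $(U,\hat Z_T)$ on each of the other $d_2=d-d_1$ panels, and replace the pair by zero if its norm exceeds $\ell^2$. Let $\hat\E$ denote the average over these clipped pairs.

The candidate weights are built from trigonometric polynomials. For $\Lambda=\{\omega\in\ell^{-2}\mathbb Z^{|T|}:\|\omega\|\le\ell^4\}$ and $c\in\mathbb C^\Lambda$ let
\[
g_c(z)=|\Lambda|^{-1/2}\sum_{\omega\in\Lambda}\operatorname{Re}\big(c_\omega e^{\mathrm i\ip\omega z}\big),\qquad
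\hat f_c(z)=g_c(z)-\ip{\hat\E\nabla g_c(\hat Z_T)}{z},
\]
and define
\[
\hat D(c)=\hat\E\big[U\hat f_c(\hat Z_T)\big],\qquad
\hat V(c)^2=\hat\E\Big[\big(U\hat f_c(\hat Z_T)-\ip{\hat\E[U\hat Z_T]}{\nabla\hat f_c(\hat Z_T)}\big)^2\Big].
\]
We call $b$ \emph{significant} if, for some $T$ and $c$,
\begin{equation}\label{eq:sig}
\hat D(c)>\hat\lambda(c):=\Big(1+\frac4\ell\Big)\sqrt{\frac{2x}d}\,\Big(\hat V(c)^2+\ell^{19}\frac xd\|c\|^2\Big)^{1/2}.
\end{equation}
Since $\hat D$ is linear and $\hat V^2$ is quadratic in $c$, checking \eqref{eq:sig} amounts to computing one ridge-regularized Hotelling statistic for each $T$. This takes polynomial time for fixed $P_0$. The estimated set of change points is
\[
\hat S=\{u:e_u\text{ is significant}\}.
\]

\begin{theorem}\label{thm:up}
There are constants $K$ and $d_0$, depending only on $P_0$, with the following property. Let $d\ge d_0$, $n\le d/\ell^K$, $\ell^K\le x\le d/\ell^K$ and $\theta\in\Theta_d$. Let $\mathcal B$ be a family of at most $n^2$ contrasts, which may depend on the pilot panels. With probability at least $1-e^{-x}$, both of the following hold.
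\begin{enumerate}
\item No $b\in\mathcal B$ with $\iota(b)=0$ is significant.
\item If $|S|\le P_0$, then every $b\in\mathcal B$ with
\begin{equation}\label{eq:power}
d\,\iota(b)\ge8x\big(1+K/\ell+\ell^K\kappa(b)\big)
\end{equation}
is significant.
\end{enumerate}
\end{theorem}

Part 1 does not restrict the number of changes. Thus $\hat S$ avoids false change points even if $P_0$ is chosen too small.

\subsection{Optimal error exponents}

In this subsection $d\to\infty$, and $n$ and $\theta\in\Theta_d$ may vary with $d$.

\subsubsection{Multiple change point scenario}

Let $1\le|S|\le P_0$, $\iota_{\min}=\min_{u\in S}\iota_u$ and $\kappa_{\max}=\max_{u\in S}\kappa_u$. We ask that an estimate avoid false change points in all models and recover $S$ at $\theta$. The best achievable error is
\[
\mathcal R_d(\theta)=\inf_{\tilde S}\ \max\Big\{\Pp_\theta(\tilde S\ne S),\ \sup_{\theta'\in\Theta_d}\Pp_{\theta'}\big(\tilde S\not\subseteq S(\theta')\big)\Big\}.
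\]
The infimum includes estimates tailored to $\theta$. By Theorem~\ref{thm:low}, $\mathcal R_d(\theta)$ stays away from zero if $d\iota_{\min}$ is bounded. By Theorem~\ref{thm:up} with $x=\ell^K$, it tends to zero if $d\ge\ell^{2K+1}(n+1/\iota_{\min})$. Hence, for fixed $n$, the number of panels needed is $1/\iota_{\min}$ up to logarithmic factors, whatever the covariance. When $\kappa_{\max}$ is small, the two bounds agree in the constant.

\begin{theorem}\label{thm:multi}
If $n\le d/\ell^K$, $d\iota_{\min}/\ell^K\to\infty$ and $\ell^K\kappa_{\max}\to0$, then
\[
\mathcal R_d(\theta)=\exp\Big\{-(1+o(1))\,\frac d8\,\min_{u\in S}\Big(1-\frac{(\cI^{-1})_{uu}}{C_{uu}}\Big)\Big\}.
\]
The exponent is attained by $\hat S$ with $x=(1-o(1))d\iota_{\min}/8$.
\end{theorem}

Equivalently, a prescribed error level $e^{-x}$ in this range costs $(8+o(1))x/\iota_{\min}$ panels. The estimate $\hat S$ achieves this with $x$ and $P_0$ as its only inputs.

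\subsubsection{Single change point scenario}

Suppose now that $n\ge3$ and that there is known to be exactly one change point $u$. For $t\ne v$ let $b^{t,v}$ minimize $b^\top Cb$ subject to $b_t=1$ and $b_v=0$. Define $\hat b^{t,v}$ in the same way from $\hat C$. Significance of $\hat b^{t,v}$ is evidence against a change at $v$. Let $x(b)$ be the supremum of all $x>0$ for which $b$ is significant with $P_0=1$, where $\sup\emptyset=0$. The estimate
\[
\hat u\in\operatorname*{arg\,min}_v\ \max_{t\ne v}x(\hat b^{t,v})
\]
has no tuning parameter. Let $\iota_*$ and $\kappa_*$ be the values of $\iota$ and $\kappa$ at $b^{u,v}$, for a $v\ne u$ which maximizes $(b^{u,v})^\top Cb^{u,v}$.

\begin{theorem}\label{thm:single}
If $n\le d/\ell^K$, $d\iota_*/\ell^K\to\infty$ and $\ell^K\kappa_*\to0$, then
\[
\Pp_\theta(\hat u\ne u)\le\exp\{-(1-o(1))d\iota_*/8\}.
\]
Conversely, there is a model $\theta'\in\Theta_d$ with a single change point such that every estimate errs with probability at least $\exp\{-(1+o(1))d\iota_*/8\}$ at $\theta$ or at $\theta'$.
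\end{theorem}

\section{Examples}\label{sec:ex}

\begin{example}[Long segments]\label{ex:kappa}
Let $\theta\in\Theta_d$, and let both segments adjacent to $u\in S$ have length at least $m$. The mean of the $m$ observations after the change minus the mean of the $m$ observations before it equals $X_u$ plus a combination of change-free increments. If the noise part of this difference has variance $\sigma_m^2$, then $\kappa_u\le(1+\ell^2)\sigma_m^2/\Omega_{uu}$.

This bound is $O(\ell^2/m)$ if $\Sigma$ has bounded condition number, stationary or not. It is $O(\ell^2m^{-a})$ for a fixed stationary process with autocorrelations $O(j^{-a})$, $0<a<1$. In both cases the condition on $\kappa_{\max}$ holds once the segments are longer than a power of $\log d$.
\end{example}

We next compute the information for a single weak change. Write $\Delta_u=\delta A$ with $\E A^2=1$, and put
\[
\tau^2=1/(\Omega^{-1})_{uu},\qquad \rho^2=\delta^2/(\delta^2+\tau^2).
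\]
Let $\He_j$ be the monic Hermite polynomials for the standard normal law. Set
\[
p_k=1-\frac{(2k)!!}{(2k+1)!!},\qquad\text{so that}\qquad p_0=0,\quad p_1=\tfrac13,\quad p_2=\tfrac7{15},\quad p_3=\tfrac{19}{35}.
\]

\begin{theorem}\label{thm:stair}
\leavevmode
\begin{enumerate}
\item Let $A$ be bounded, and let $q$ be the first index $j\ge1$ with $\E\He_j(A)\ne0$. As $\rho\to0$,
\[
\frac{\iota_u}{\kappa_u}=(1+o(1))\frac{(\E\He_q(A))^2}{(q-1)!}\,\rho^{2q}.
\]
\item Let $p_{k-1}<\bar p<p_k$ and let $M$ be sufficiently large, depending on $\bar p$. As $\rho\to0$, the infimum of $\iota_u/\kappa_u$ over all $A$ with $|A|\le M$ and $\Pp(A\ne0)\le\bar p$ is of exact order $\rho^{8k}$.
\end{enumerate}
\end{theorem}

\begin{example}[Noise that happens to be white]
Let $\Sigma=\sigma^2\Id$, which the statistician does not know, and let $u/n$ stay away from $0$ and $1$. Let the noise to change ratio $r=\sigma^2/(n\delta^2)$ of Torgovitski (2015) be large. Then $\tau^2=\sigma^2n/(u(n-u))$, $\rho^2\asymp1/r$ and $\kappa_u\asymp1/n$. Up to logarithmic factors, exact segmentation needs
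\[
d\asymp n\,r^{q}
\]
panels. Here $q=1$ if the jumps have a nonzero mean, and $q=3$ if they are centered and skewed. The value $q=2$, which would correspond to second moment methods, never occurs. If fewer than one third of the panels change, $nr^4$ panels always suffice. Beyond one third the worst case is $nr^8$, beyond $7/15$ it is $nr^{12}$, and so on.

The fourth moment and the fraction $1/3$ also appear in Carpentier and Verzelen (2019), who test a sparse Gaussian mean vector when a scalar noise variance is unknown.
\end{example}

\section{Conclusion}\label{sec:con}

Under an unknown and unrestricted temporal covariance, the Cram\'er--Rao deficit takes the place of the squared jump size. It determines which common change points can be found and how many panels this takes. For long segments it also gives the exact error exponent.

The results rest on Gaussian noise with a covariance shared by independent panels. The exact constant is proved for $d$ logarithmically larger than $n$, for boundedly many changes and for small $\kappa$. Without the last condition, the bounds match up to logarithmic factors. The powers of $\log d$ in the estimate were chosen to keep the proofs short, and we make no claim about its performance for moderate $d$.

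\section{Proofs}\label{sec:proofs}

We begin with facts that are used throughout. Differentiating the convolution $p$ gives $s(X)=\Omega^{-1}\E[\eta\mid X]$, so $\cI\preceq\Omega^{-1}$. Gaussian integration by parts, conditionally on $\Delta$, gives
\begin{equation}\label{eq:ibp}
\E[s(X)f(X)]=\E\nabla f(X)
\end{equation}
for every $C^1$ function with bounded gradient. Hence $\E s(X)=0$ and $\E[s(X)X^\top]=\Id$. It follows that $\cI$ is invertible, that $\E[Fs(X)^\top]=0$, and that \eqref{eq:N} holds. In particular $\Omega\preceq\cI^{-1}\preceq C=\Omega+\E\Delta\Delta^\top$.

Let $\Gamma=((\Omega^{-1})_{SS})^{-1}$ be the conditional covariance of $\eta_S$ given $\eta_{S^c}$. Since $X_{S^c}=\eta_{S^c}$, we have
\[
Z:=\Gamma^{-1/2}R=W+\xi,\qquad W=\Gamma^{-1/2}\Delta_S,\qquad \|W\|^2=\Delta^\top\Omega^{-1}\Delta,
\]
where $\xi$ is standard normal and $W,\xi,X_{S^c}$ are independent. Let $s_Z,C_Z,\cI_Z,F_Z$ be defined from $Z$ as $s,C,\cI,F$ are from $X$. The facts above apply to them as well.

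Under an invertible linear map of $X$, the vector $F$ transforms by the same map. In the coordinates $(Z,X_{S^c})$ the Fisher information is block diagonal, and the centered Gaussian block contributes zero to $F$. With $\alpha=\Gamma^{1/2}b_S$ we therefore get
\begin{equation}\label{eq:red}
\ip bX=\ip\alpha Z+G,\qquad \ip bF=\ip\alpha{F_Z},
\end{equation}
where $G$ is a linear function of $X_{S^c}$. Thus $G$ is centered Gaussian and independent of $Z$. Since $\E\ip\alpha{F_Z}^2\le\E\ip\alpha Z^2$, we obtain $\iota(b)\le\kappa(b)\le1$.

\begin{proof}[Proof of Theorem~\ref{thm:id} and Remark~\ref{rem:det}]
By \eqref{eq:red}, $F_u=0$ for $u\notin S$, so $S^*\subseteq S$. Let $O$ be the complement of $S^*$. Then $F_O=0$, so the rows of $C$ and $\cI^{-1}$ indexed by $O$ agree, and
\begin{equation}\label{eq:stein}
X_O=(Cs(X))_O .
\end{equation}
Put $H=C_{\bullet O}C_{OO}^{-1}$, where $C_{\bullet O}$ consists of the columns of $C$ indexed by $O$. The vector $X^\perp=X-HX_O$ vanishes on $O$. In the coordinates $(X_O,X^\perp)$, the gradient of $-\log p$ in the first block is $H^\top s(X)=C_{OO}^{-1}X_O$. By continuity this holds everywhere. Hence $X_O\sim\mathcal N(0,C_{OO})$ is independent of $X^\perp$.

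If $X_O'$ is an independent copy of $X_O$, then $X$ has the law of
\[
(\Delta-H\Delta_O)+(\eta-H\eta_O+HX_O').
\]
The second term is nondegenerate Gaussian and independent of the first. The change set of this model lies in $S^*$. It also contains $S^*$, because $N$ is unchanged. This proves part 1.

For $u\in O$ the variable $X_u$ is centered Gaussian, and dividing characteristic functions shows that $\Delta_u$ is too. If $S=\{u\}$ and $\Delta_u$ is centered Gaussian, then so is $X$, and $N=0$. This proves part 2.

For part 3 define, using \eqref{eq:ibp},
\[
\Psi_u(\omega)=\E[X_ue^{\mathrm i\ip\omega X}]-\mathrm i(C\omega)_u\,\E e^{\mathrm i\ip\omega X}
=\E\big[(X-Cs(X))_u\,e^{\mathrm i\ip\omega X}\big].
\]
By \eqref{eq:stein}, $\Psi_u\equiv0$ for $u\notin S^*$. Conversely, if $\Psi_u\equiv0$, then $X_u$ and hence $F_u$ lie in the span of the coordinates of $s(X)$. As $F_u$ is orthogonal to that span, $u\notin S^*$.

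Replace $C$ and the two expectations in the first expression by sample averages to obtain $\hat\Psi_u$. By Chebyshev's inequality, $\hat\Psi_u-\Psi_u=O_P(d^{-1/2})$ in $L^2$ of the standard normal law in $\omega$. Select those $u$ for which this norm of $\hat\Psi_u$ exceeds $d^{-1/4}$. This proves part 3.

For deterministic bounded jumps, the same error bound holds with $\Psi_u$ computed from their empirical law $\nu_d$. This $\Psi_u$ vanishes at time points without a change. Every subsequence has a further subsequence along which $\nu_d$ converges weakly to a boundedly supported law with the same change points. Along it, $\Psi_u$ converges in $L^2$, and the limit is nonzero at each change point by part 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Scale $b$ so that $b^\top Cb=1$, and write $\iota,\kappa$ for $\iota(b),\kappa(b)$. If $\alpha=0$ in \eqref{eq:red}, take $\theta'=\theta$. Otherwise put
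\[
\gamma^2=\alpha^\top\cI_Z^{-1}\alpha=\kappa-\iota,\qquad \beta^2=\E G^2=1-\kappa,\qquad a=\cI_Z^{-1}\alpha/\gamma .
\]

\emph{Construction.} Suppose first that $\beta>0$. We use the linear coordinates
\[
y_1=\ip\alpha Z/\gamma,\qquad y_2=G/\beta,\qquad Z-ay_1\in\alpha^\perp,
\]
together with Gaussian coordinates of $X_{S^c}$ that are independent of $y_2$. If $\beta=0$, we adjoin an independent standard normal $y_2$ to the observation, which can only make testing easier. In both cases $\ip bX=\gamma y_1+\beta y_2$, and $y_2$ is standard normal and independent of all other coordinates.

Let $\mathcal O_\phi$ be the rotation
\[
(y_1,y_2)\mapsto(y_1\cos\phi+y_2\sin\phi,\ -y_1\sin\phi+y_2\cos\phi),
\]
which fixes the other coordinates. Choose $\phi_0\in(0,\pi/2]$ with $\sin^2\phi_0=\gamma^2/(\gamma^2+\beta^2)$. Let $X'$ be the increment vector whose coordinates are those of $X$ rotated by $\phi_0$. Then
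\[
\ip b{X'}=(\gamma^2+\beta^2)^{1/2}y_2 .
\]
The vector $X'$ is a surjective linear image of a jump vector plus independent nondegenerate Gaussian noise. It therefore defines a model $\theta'$, and $\ip b{\Delta'}=0$. Such a map does not increase $\Delta^\top\Omega^{-1}\Delta$. It is invertible if $\beta>0$.

Changing $y_1$ alone leaves $X_{S^c}$ fixed. Changing $y_2$ alone moves $X$ in the direction $\E[Xy_2]$. This direction is zero if $\beta=0$, and otherwise $\beta\,\E[X_jy_2]=(Cb)_j$ for $j\notin S$. This proves the claim on $S(\theta')$.

\emph{Affinity.} Let $\pi_\phi$ be the density of the rotated coordinates. Along the rotation field,
\[
(y_2\partial_{y_1}-y_1\partial_{y_2})\log\pi_0=y_2\big(y_1-\ip a{s_Z(Z)}\big)=y_2\ip\alpha{F_Z}/\gamma .
\]
This has second moment $\iota/\gamma^2$. The rotations form a group and preserve Lebesgue measure, so the Fisher information of $\phi\mapsto\pi_\phi$ equals $\iota/\gamma^2$ at every $\phi$. By Minkowski's inequality, the affinity $\mathcal A=\int\sqrt{\pi_0\pi_{\phi_0}}$ satisfies
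\[
1-\mathcal A=\frac12\int\big(\sqrt{\pi_0}-\sqrt{\pi_{\phi_0}}\big)^2\le\frac{\phi_0^2\,\iota}{8\gamma^2}
=\Big(\frac{\phi_0}{\sin\phi_0}\Big)^2\frac{\iota}{8(1-\iota)}.
\]
The function $(\phi/\sin\phi)^2$ is a power series in $\sin^2\phi$ with positive coefficients. By convexity it is at most $1+(\pi^2/4-1)\sin^2\phi$. Since $\sin^2\phi_0\le\kappa$, we get $1-\mathcal A\le h\le3/8$.

\emph{Error probability.} We use the tilting argument of Shannon et al.\ (1967). Let $Q$ have density $\sqrt{\pi_0\pi_{\phi_0}}/\mathcal A$, and let $l=\log(\pi_0/\pi_{\phi_0})$. The sign change $y_2\mapsto-y_2$ preserves $\pi_0$. Followed by $\mathcal O_{\phi_0}$, it gives an involution that exchanges $\pi_0$ and $\pi_{\phi_0}$. So $l$ is symmetric under $Q$.

The inequality $t_1t_2\log^2(t_1/t_2)\le(t_1-t_2)^2$, applied to the square roots of the two densities, gives $\E_Ql^2\le8(1-\mathcal A)/\mathcal A\le16h$. By Jensen's inequality, the left side of \eqref{eq:low} is at least
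\[
\int\min\big(\pi_0^{\otimes d},\pi_{\phi_0}^{\otimes d}\big)
=\mathcal A^d\,\E_Q\exp\Big(-\frac12\Big|\sum_{k=1}^dl_k\Big|\Big)\ge(1-h)^d\exp(-2\sqrt{dh}).\qedhere
\]
\end{proof}

We turn to the upper bound. From now on $d$ is large. The symbol $L$ denotes a power of $\ell$ whose exponent depends only on $P_0$, and not on $K$. It may change from line to line. A term is \emph{negligible} if it is $O(d^{-j})$ for every $j$, uniformly over the models and contrasts considered.

The next lemma describes the optimal weight. Jiang and Zhang (2009) also trade a derivative for logarithmic factors in Gaussian mixtures, as we do in part 2.

\begin{lemma}\label{lem:an}
Let $\theta\in\Theta_d$, $1\le P=|S|\le P_0$ and $\|\alpha\|\le1$. Put $f(z)=\ip\alpha{z-\cI_Z^{-1}s_Z(z)}$.
\begin{enumerate}
\item $f$ is the sum of a linear function of norm at most $\ell^2$ and a function $g$ that is holomorphic, with $|g|\le4\ell^3\|\alpha\|$, on $\{\|\operatorname{Im}z\|\le1/\ell\}$.
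\item The function $f^\sharp(z)=\sup_{\|y\|\le\ell^{-2}}\|\nabla f(z+y)\|$ satisfies $\E f^\sharp(Z)^2\le L\,\E f(Z)^2$ up to a negligible term.
\item For every $P\times P$ matrix $B$ with $\|B\|\le2\ell$ there is a $c$ with $\|c\|\le L\|\alpha\|$ such that $g_c(z)-g(Bz)$ and its gradient are negligible on $\{\|z\|\le\ell^2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We have $s_Z(z)=z-\mu(z)$ with
\[
\mu(z)=\frac{\E\big[We^{\ip Wz-\|W\|^2/2}\big]}{\E\big[e^{\ip Wz-\|W\|^2/2}\big]}.
\]
If $\|\operatorname{Im}z\|\le1/\ell$, the exponent has imaginary part in $[-1,1]$. The real part of the denominator is then at least $\cos1$ times its value at $\operatorname{Re}z$. Hence $\|\mu(z)\|\le2\ell$. Take $g=\ip{\cI_Z^{-1}\alpha}\mu$ and use $\Id\preceq\cI_Z^{-1}\preceq C_Z\preceq(1+\ell^2)\Id$. Cauchy's estimate also shows that $\|\nabla f\|\le L$ on $\R^P$.

2. The event $\|Z\|>2\ell$ has negligible probability. Divide $\R^P$ into cubes of side $\ell^{-2}$. Consider those that meet $\{\|z\|\le2\ell\}$, and their neighbours. There $\|s_Z\|\le4\ell$, so the density of $Z$ varies by a factor of at most $2$ over a cube and its neighbours.

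The function $f$ is bounded by $L$ on the complex ball of radius $1/\ell$ around the center of such a cube. Let $f_0$ be its Taylor polynomial of degree $k=\lceil\ell\rceil$. On the cube, $f-f_0$ and its gradient are at most $L\,(O(1)/\ell)^k$, which is negligible.

Expansion in Legendre polynomials bounds $\sup|f_0|$ on the cube by $(k+1)^P$ times the root mean square of $f_0$ there. Markov's inequality for polynomials bounds each partial derivative by $2k^2\ell^2\sup|f_0|$. Up to a negligible term, $\sup\|\nabla f\|^2$ on the cube is therefore at most $L$ times the average of $f^2$ on it. On any cube, $f^\sharp$ is bounded by the supremum of $\|\nabla f\|$ over that cube and its neighbours. Multiply by the probability of the cube and sum.

3. Let $\chi$ be the convolution of the indicator of $[-2\ell^2,2\ell^2]^P$ with the standard normal density. It is entire, and $|\chi(z+\mathrm iy)|\le e^{\|y\|^2/2}\chi(z)$ for real $z,y$. Periodize $g(Bz)\chi(z)$ with period $2\pi\ell^2$ in each coordinate. By Gaussian tail bounds, the result and its gradient agree with those of $g(Bz)$ on $\{\|z\|\le\ell^2\}$ up to negligible terms.

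The Fourier coefficient at $\omega\in\ell^{-2}\mathbb Z^P$ is
\[
(2\pi\ell^2)^{-P}\int_{\R^P} g(Bz)\chi(z)e^{-\mathrm i\ip\omega z}\,dz .
\]
Shifting the contour by $1/(2\ell^2)$ in the direction $-\mathrm i\omega$ bounds it by $8\ell^3\|\alpha\|e^{-\|\omega\|/(2\ell^2)}$. Hence the frequencies with $\|\omega\|>\ell^4$ contribute negligibly, also to the gradient. Since $|\Lambda|\le L$, the remaining ones give the required $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Put $x'=x(1+1/\ell)$.

\emph{Step 1: the pilot panels.} For every $b$ we have $|\ip b\Delta|\le\ell(b^\top\Omega b)^{1/2}$. Thus $C^{-1/2}X$ has second moment matrix $\Id$ and sub-Gaussian norm $O(\ell)$. Multiplying by a random sign centers it without changing $\hat C$.

For $d_1$ independent centered isotropic vectors of sub-Gaussian norm $M$ and dimension less than $n$, the sample second moment matrix is within $O(M^2\sqrt{(n+x')/d_1})$ of $\Id$ with probability at least $1-2e^{-x'}$, provided $n+x'\le d_1$ (Vershynin, 2018, Theorem 4.6.1 and its proof). With this probability, therefore,
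\begin{equation}\label{eq:cov}
(1-\epsilon)C\preceq\hat C\preceq(1+\epsilon)C,\qquad \epsilon=\ell^{3-K/2}.
\end{equation}
We condition on pilot panels satisfying \eqref{eq:cov}. Each coordinate of $(U,\hat Z_T)$ is then a centered normal variable of variance at most $2$ plus a term bounded by $2\ell$. So clipping has negligible probability.

\emph{Step 2: uniform concentration.} Fix $b$, $T$ and a unit vector $c$, and let $(U,z)$ be the clipped pair. Put
\[
a=\E[Uz],\qquad w=\E\nabla g_c(z),\qquad f_c(z)=g_c(z)-\ip wz,
\]
\[
\psi=Uf_c(z)-\ip a{\nabla f_c(z)},\qquad D(c)=\E\psi=\E[Uf_c(z)],\qquad V(c)=\|\psi\|_2 .
\]
Let $\hat a,\hat w,\hat\psi$ be the versions with $\hat\E$ in place of $\E$. Since $|g_c|\le1$ and $\|\nabla g_c\|\le\ell^4$, both $|\psi|$ and $|\hat\psi|$ are at most $4\ell^8$. Direct calculation gives
\begin{align*}
\hat D(c)&=\hat\E\psi-\ip{\hat a-a}{\hat w-w},\\
\hat\psi-\psi&=\ip{a-Uz}{\hat w-w}-\ip{\hat a-a}{\nabla g_c(z)-\hat w}.
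\end{align*}
Apply Hoeffding's inequality to $\hat a$ and $\hat w$, and Bernstein's inequality to $\psi$ and $\psi^2$. For the latter, note that $\psi^2$ has variance at most $16\ell^{16}V(c)^2$. Outside an event of probability $O(e^{-x'})$,
\begin{align*}
\|\hat a-a\|+\|\hat w-w\|&=O\big(\ell^4\sqrt{x/d}\big),\\
|\hat\E\psi-D(c)|&\le V(c)\sqrt{2x'/d_2}+O(\ell^8x/d),\\
\big|(\hat\E\psi^2)^{1/2}-V(c)\big|&=O\big(\ell^8\sqrt{x/d}\big).
\end{align*}

As functions of $c$, the quantities $D,\hat D$ are linear and $V,\hat V$ are seminorms, all bounded by $4\ell^8\|c\|$. It thus suffices to take a union bound over a $d^{-3}$-net of the unit sphere, over $T$, and over $b\in\mathcal B$. There are at most $e^L$ cases. As $x'-x\ge\ell^{K-1}$, the total failure probability, including Step 1, is at most $e^{-x}$ for large $K$. Outside this event, with $t=\ell^9\sqrt{x/d}$,
\begin{equation}\label{eq:conc}
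|\hat D(c)-D(c)|\le\big(V(c)+t\|c\|\big)\sqrt{2x'/d_2},\qquad |\hat V(c)-V(c)|\le t\|c\|
\end{equation}
for all $b$, $T$ and $c$.

Removing the clipping changes $D(c)$ and $V(c)$ by negligible multiples of $\|c\|$, which the spare factor $\ell$ in $t$ absorbs. From now on $D$ and $V$ denote the unclipped quantities. By the Cauchy--Schwarz inequality,
\[
V(c)+t\|c\|\le\hat V(c)+2t\|c\|\le(1+4/\ell)^{1/2}\big(\hat V(c)^2+\ell t^2\|c\|^2\big)^{1/2}.
\]
Also $x'/d_2\le(1+4/\ell)x/d$. So \eqref{eq:conc} yields
\begin{equation}\label{eq:dev}
|\hat D(c)-D(c)|\le\hat\lambda(c).
\end{equation}

\emph{Step 3: proof of part 1.} If $\iota(b)=0$, then $\ip bX=\ip{\cI^{-1}b}{s(X)}$. As a function of $X$, the weight $f_c(\hat Z_T)$ has a gradient with mean zero. By \eqref{eq:ibp}, $D(c)=0$ for all $T$ and $c$. By \eqref{eq:dev}, $b$ is not significant.

\emph{Step 4: the effect of estimating the regression.} Let $b$ satisfy \eqref{eq:power}, scaled so that $b^\top Cb=1$, and write $\iota,\kappa$ for $\iota(b),\kappa(b)$. Then $\iota\ge x/d\ge1/d$, so negligible terms are $o(\iota/\ell^j)$ for every $j$. We absorb them without further mention.

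Take $T=S$ and $Z'=\Gamma^{-1/2}\hat R_S$. Then $Z'=Z+\zeta$, where $\zeta$ is a linear function of $X_{S^c}$. So $(G,\zeta)$ is centered Gaussian and independent of $Z$.

The matrix $((\hat C^{-1})_{SS})^{-1}$ is the second moment matrix of $\hat R_S$ under $\hat C$, while $((C^{-1})_{SS})^{-1}=\E RR^\top$. Therefore \eqref{eq:cov} gives
\[
(1-\epsilon)\,\E\hat R_S\hat R_S^\top\preceq((\hat C^{-1})_{SS})^{-1}\preceq(1+\epsilon)\,\E RR^\top .
\]
Now $\E Z'Z'^\top=C_Z+\E\zeta\zeta^\top$ and $C_Z\preceq(1+\ell^2)\Id$. It follows that
\[
\E\zeta\zeta^\top\preceq\epsilon_1^2\,\Id,\qquad \epsilon_1^2=8\epsilon\ell^2,
\]
and that $Z'=B\hat Z_S$ with an invertible matrix $B$ of norm at most $2\ell$. By choosing $K$ large, we make every term $L\epsilon_1$ below smaller than $1/\ell^2$.

Let $f$ and $g$ be as in Lemma~\ref{lem:an}, with $\alpha$ from \eqref{eq:red}. Then
\[
\|\alpha\|^2\le\E\ip\alpha Z^2=\kappa,\qquad \E f(Z)^2=\iota,\qquad \E[s_Z(Z)f(Z)]=0 .
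\]
Except with negligible probability, $\|\zeta\|\le\ell\epsilon_1\le\ell^{-2}$. Part 2 of the lemma therefore gives
\[
\|f(Z')-f(Z)\|_2\le L\epsilon_1\sqrt\iota,\qquad \|\nabla f(Z')\|_2\le L\sqrt\iota .
\]
Put $w=\E\nabla f(Z')$ and $\tilde f(z)=f(z)-\ip wz$. Applying \eqref{eq:ibp} to $Z$, conditionally on $\zeta$, we get $w=\E[s_Z(Z)(f(Z')-f(Z))]$. Since $\cI_Z\preceq\Id$, this gives $\|w\|\le L\epsilon_1\sqrt\iota$. Hence
\begin{equation}\label{eq:close}
\|\tilde f(Z')-f(Z)\|_2\le L\epsilon_1\sqrt\iota,\qquad \|\nabla\tilde f(Z')\|_2\le L\sqrt\iota .
\end{equation}

By \eqref{eq:red},
\[
\ip bX=f(Z)+\ip{\cI_Z^{-1}\alpha}{s_Z(Z)}+G .
\]
Since $\E\nabla\tilde f(Z')=0$, the last two terms are orthogonal to $\tilde f(Z')$. This follows from \eqref{eq:ibp} for the first, and from Gaussian integration by parts in $(G,\zeta)$ for the second. Thus
\begin{equation}\label{eq:mean}
\E[\ip bX\tilde f(Z')]=\E[f(Z)\tilde f(Z')]\ge\iota(1-L\epsilon_1).
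\end{equation}

For the second moment, note that $\|Gf(Z)\|_2\le\sqrt\iota$ by independence. Except with negligible probability, $|\ip\alpha Z|\le2\ell\sqrt\kappa$ and $|\ip bX|\le2\ell$. Further, the vector $a'=\E[\ip bXZ']=C_Z\alpha+\E[G\zeta]$ has norm at most $2\ell\sqrt\kappa+\epsilon_1$. Write
\[
\ip bX\tilde f(Z')=Gf(Z)+\ip\alpha Zf(Z)+\ip bX\big(\tilde f(Z')-f(Z)\big).
\]
With \eqref{eq:close} we obtain
\begin{equation}\label{eq:var}
\big\|\ip bX\tilde f(Z')-\ip{a'}{\nabla\tilde f(Z')}\big\|_2\le\sqrt\iota\,(1+L\epsilon_1+L\sqrt\kappa).
\end{equation}

\emph{Step 5: proof of part 2.} Choose $c$ by part 3 of Lemma~\ref{lem:an}, so that $\|c\|\le L\sqrt\kappa$. Replacing $g_c(z)$ by $g(Bz)$ changes $D$ and $V$ negligibly. These two quantities are unchanged by an invertible linear substitution of $z$, and by adding a linear function to $g$. Also, $U$ equals $\ip bX$ times a factor within $\epsilon$ of $1$. So \eqref{eq:mean} and \eqref{eq:var} give
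\[
D(c)\ge\iota(1-1/\ell),\qquad V(c)\le\sqrt\iota\,(1+1/\ell+L\sqrt\kappa).
\]
Since $x/d\le\iota$, we have $\sqrt\ell\,t\|c\|\le L\sqrt{\kappa\iota}$. By \eqref{eq:conc},
\[
\hat\lambda(c)\le(1+4/\ell)\sqrt{2x\iota/d}\;(1+1/\ell+L\sqrt\kappa).
\]
By \eqref{eq:dev}, $b$ is significant if $D(c)>2\hat\lambda(c)$. This holds as soon as
\[
d\iota>8x\Big(\frac{1+4/\ell}{1-1/\ell}\Big)^2(1+1/\ell+L\sqrt\kappa)^2 .
\]
Because $L\sqrt\kappa\le1/\ell+\ell L^2\kappa$, this follows from \eqref{eq:power} when $K$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Take $x=d\iota_{\min}/\big(8(1+K/\ell+\ell^K\kappa_{\max})\big)$. Since $\iota_{\min}\le\kappa_{\max}$, eventually $\ell^K\le x\le d/\ell^K$. Apply Theorem~\ref{thm:up} to the unit vectors. It shows that both error probabilities of $\hat S$ in the definition of $\mathcal R_d(\theta)$ are at most $e^{-x}$.

For the converse, apply Theorem~\ref{thm:low} with $b=e_u$, where $\iota_u=\iota_{\min}$, and with $\mathcal E=\{u\notin\tilde S\}$. We have $u\notin S(\theta')$, $h=(1+o(1))\iota_{\min}/8\to0$ and $dh\to\infty$. Hence
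\[
2\mathcal R_d(\theta)\ge\exp\{-(1+o(1))d\iota_{\min}/8\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Apply Theorem~\ref{thm:up} to the contrasts $\hat b^{t,v}$, with
\[
x=\frac{d\iota_*}{8\big((1+1/\ell)(1+K/\ell)+\ell^K\kappa_*\big)}.
\]
This $x$ is eventually admissible. For $b_u=1$, condition \eqref{eq:power} reads
\[
dN_{uu}\ge8x\big((1+K/\ell)\,b^\top Cb+\ell^K\E R^2\big).
\]
The event constructed in the proof of Theorem~\ref{thm:up} includes \eqref{eq:cov}. On it,
\[
(\hat b^{u,v})^\top C\hat b^{u,v}\le(1+1/\ell)\,(b^{u,v})^\top Cb^{u,v}.
\]
So every $\hat b^{u,v}$ with $v\ne u$ is significant. No $\hat b^{t,u}$ is, because its $u$th coordinate vanishes. The threshold in \eqref{eq:sig} is continuous and increasing in $x$. Hence $x(\hat b^{u,v})>x\ge x(\hat b^{t,u})$ for all $t,v\neq u$, and $\hat u=u$.

For the converse, apply Theorem~\ref{thm:low} to the contrast $b=b^{u,v}$ that defines $\iota_*$. By the normal equations, $(Cb)_j=0$ for $j\notin\{u,v\}$. So $S(\theta')\subseteq\{u,v\}$ and $\Delta_u'=\ip b{\Delta'}=0$. As $\kappa_*<1$ eventually, $\Delta'$ is not identically zero. Thus $S(\theta')=\{v\}$, and \eqref{eq:low} gives the claim.
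\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stair}]
The standardized residual is $\tilde Z=\rho A+\sqrt{1-\rho^2}\,\xi$. Let $\tilde s$ be its score and put $J=\E(\tilde Z-\tilde s(\tilde Z))^2$. Its Fisher information is $1+J$, so \eqref{eq:red} gives $\iota_u/\kappa_u=J/(1+J)$. With $a_j=\E\He_j(A)$ we have $\E\He_j(\tilde Z)=\rho^ja_j$.

1. Let $\varphi$ be the standard normal density. The density of $\tilde Z$ is $H\varphi$ with
\[
H=1+\sum_{j\ge q}\rho^ja_j\He_j/j!,\qquad\text{and}\qquad J=\int\frac{(H')^2}{H}\,\varphi .
\]
Cram\'er's bound $|\He_j(z)|\le2\sqrt{j!}\,e^{z^2/4}$ gives $a_j=O(\sqrt{j!})$. Gaussian hypercontractivity gives $\|\He_j\|_{L^4(\varphi)}\le3^{j/2}\sqrt{j!}$. Hence $\rho^{-q}H'\to a_q\He_{q-1}/(q-1)!$ in $L^4(\varphi)$.

Since $A$ is bounded, the mixture formula for $H\varphi$ shows that $H\to1$ pointwise and that $1/H(z)=O(e^{z^2/8})$ uniformly for small $\rho$. So $1/H\to1$ in $L^2(\varphi)$. It follows that $\rho^{-2q}J\to a_q^2/(q-1)!$.

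2. Let
\[
\Pi(z)=\sum_{j=0}^k\frac{\He_{2j}(0)\He_{2j}(z)}{(2j)!}.
\]
Then
\[
\Pi(0)=\E\Pi(\xi)^2=\sum_{j=0}^k\frac{(2j-1)!!}{(2j)!!}=\frac1{1-p_k}.
\]
If $\Pp(A\ne0)\le\bar p$, then $\E\Pi(A)^2-\E\Pi(\xi)^2\ge(p_k-\bar p)\Pi(0)^2>0$. Expanding $\Pi^2$ in Hermite polynomials shows that $\max_{1\le j\le4k}|a_j|$ is bounded below by a positive constant depending only on $\bar p$.

Integration by parts gives $\E[(\tilde Z-\tilde s(\tilde Z))\He_{j-1}(\tilde Z)]=\rho^ja_j$. Therefore
\[
J\ge\rho^{2j}a_j^2\big/\E\He_{j-1}(\tilde Z)^2 .
\]
The denominator is bounded in terms of $M$ and $k$. This proves the lower bound of order $\rho^{8k}$.

For the upper bound, take the symmetric tridiagonal matrix with rows $0,\dots,2k$, zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{2k-1},t$. Let the law of $A$ be its spectral measure at the coordinate $0$. A closed path from $0$ needs $4k$ steps to use the entry $t$. By the Hermite recurrence, the moments of $A$ up to order $4k-1$ are therefore standard normal, and $q\ge4k$.

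The kernel of the matrix is spanned by a vector $y$ with zero odd entries and with
\[
y_{2j}^2=\frac{(2j-1)!!}{(2j)!!}\quad(j<k),\qquad y_{2k}^2=\frac{(2k-1)\,y_{2k-2}^2}{t^2}.
\]
Thus $\Pp(A=0)=\|y\|^{-2}\to1-p_{k-1}$ as $t\to\infty$. For a large fixed $t$, the variable $A$ is bounded and $\Pp(A\ne0)\le\bar p$. Part 1 gives $J=O(\rho^{8k})$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Amari, S. and Cardoso, J.-F. (1997). Blind source separation: semiparametric statistical approach. \emph{IEEE Trans. Signal Process.} 45, 2692--2700.
\item Bai, J. (2010). Common breaks in means and variances for panel data. \emph{J. Econometrics} 157, 78--92.
\item Bhattacharjee, M., Banerjee, M. and Michailidis, G. (2019). Change point estimation in panel data with temporal and cross-sectional dependence. arXiv:1904.11101.
\item Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V. and M\"uller, K.-R. (2006). In search of non-Gaussian components of a high-dimensional distribution. \emph{J. Mach. Learn. Res.} 7, 247--282.
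\item Bleakley, K. and Vert, J.-P. (2011). The group fused Lasso for multiple change-point detection. arXiv:1106.4199.
\item Bontemps, C. and Meddahi, N. (2005). Testing normality: a GMM approach. \emph{J. Econometrics} 124, 149--186.
\item Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. \emph{Ann. Statist.} 47, 93--126.
\item Chen, A. and Bickel, P. J. (2006). Efficient independent component analysis. \emph{Ann. Statist.} 34, 2825--2855.
\item Horv\'ath, L., Hu\v skov\'a, M., Rice, G. and Wang, J. (2015). Estimation of the time of change in panel data. arXiv:1503.04455.
\item Hui, G. and Lindsay, B. G. (2010). Projection pursuit via white noise matrices. \emph{Sankhy\=a B} 72, 123--153.
\item Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37, 1647--1684.
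\item Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. \emph{Ann. Statist.} 49, 1081--1112.
\item Ma, J. and Ping, L. (2017). Orthogonal AMP. \emph{IEEE Access} 5, 2020--2033.
\item Pe\v stov\'a, B. and Pe\v sta, M. (2015). Testing structural changes in panel data with small fixed panel size and bootstrap. \emph{Metrika} 78, 665--689.
\item Reale, M., Price, C. and Robertson, B. (2026). Sharp sparsity transitions for dating common mean breaks in panels. arXiv:2612.49789.
\item Reiers\o l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18, 375--389.
\item Shannon, C. E., Gallager, R. G. and Berlekamp, E. R. (1967). Lower bounds to error probability for coding on discrete memoryless channels I. \emph{Information and Control} 10, 65--103.
\item Theis, F. J. and Kawanabe, M. (2006). Uniqueness of non-Gaussian subspace analysis. In \emph{Independent Component Analysis and Blind Signal Separation}, Springer, 917--925.
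\item Torgovitski, L. (2015). Panel data segmentation under finite time horizon. \emph{J. Statist. Plann. Inference} 167, 69--89. arXiv:1501.00177.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{list}}

\end{document}
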